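# Approximating the Maximum of a Gaussian Random Sequence with Few Quantum Observations

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let $X_1,\dots,X_N$ be centered and jointly Gaussian, with an arbitrary known covariance matrix of rank at most $q$. We show that one quantum observation (a phase query) finds a coordinate whose expected value is at least a fraction $c/(\log q)^2$ of the expected maximum. With $O(\log\log N)$ sequential observations the fraction rises to $(\log q)^{-1/2-o(1)}$. For certain stationary sequences of unit variance the exponent $1/2$ cannot be improved, even with total query phase $q^{1/2-\delta}$. For some of these sequences one quantum observation outperforms $\exp(c\sqrt{\log N})$ classical ones. Only observations are counted; the processing between them is unrestricted.**

## I. Introduction

Let $X=(X_1,\dots,X_N)$ be a centered Gaussian vector whose covariance matrix is known and has rank at most $q$, where $q\ge3$. Write $X_t=\langle z_t,g\rangle$, with $g$ standard Gaussian in $\mathbb R^q$. After discarding repeated coordinates, the $z_t$ are distinct, and we assume $N\ge2$. Put
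$$X^*=\max_tX_t,\qquad w=EX^*,\qquad D=\max_{s,t}|z_s-z_t|.$$
A search strategy makes some observations and then names a place $\hat t$. Its *value* is $EX_{\hat t}$. A *classical* strategy reads exact coordinates of $X$ at sequentially chosen places.

Hajek [1] found the number of classical observations needed to locate the maximum of a Gauss–Markov sequence. Correlation saves only a factor of order $\log\log N$. He asked about finding values close to the maximum, and about performance limits for general collections of Gaussian variables. We study these questions for quantum observations, where correlation can be worth far more.

A *quantum* strategy acts on $\mathbb C^N\otimes\mathcal W$, where $\mathcal W$ is a finite-dimensional workspace. It starts from a fixed unit vector and alternates fixed unitaries with observations
$$\exp\big(i\operatorname{diag}(X_1,\dots,X_N)\otimes G\big),\qquad G=G^*.$$
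It then measures the first factor to obtain $\hat t$. Randomization and intermediate measurements are allowed. This is the usual phase oracle for a real function [2], [3]. We call $\|G\|$ the *strength* of the observation and write $\tau$ for the total strength. An error of at most $\eta$ in each $X_t$ changes the law of $\hat t$ by at most $\tau\eta$ in total variation, so bounded strength corresponds to bounded precision.

Logarithms are natural, and $c,C$ denote positive absolute constants. The first two theorems hold for every covariance of rank at most $q$.

*Theorem 1:* Suppose that $m\ge2$ of the $z_t$ are at mutual distances at least $\epsilon$. Put $h=\log m$ and $\ell=\log(3+q/h)$. Some strategy with one quantum observation, of strength at most $\sqrt h/\epsilon$, satisfies
$$EX_{\hat t}\ge \frac{c\,\epsilon\sqrt h}{\sqrt{\ell\log(e\ell)}}.\tag{1.1}$$
Moreover, some strategy with one quantum observation satisfies $EX_{\hat t}\ge cw/(\log q)^2$.

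The numerator in (1.1) is Sudakov's lower bound on $w$. One observation attains it up to the displayed denominator, which is bounded when $q=O(h)$.

*Theorem 2:* For $N\ge3$, some strategy with at most $1+\log\log N/\log\log q$ quantum observations, of total strength at most $C(\log N)/D$, satisfies
$$EX_{\hat t}\ge\frac{c\,w}{\sqrt{\log q}\,(\log\log q)^3}.$$

For weakly correlated sequences we obtain a sharp constant and a separation from classical search. Let $N\to\infty$, with $q$ and the covariance depending on $N$. Assume
$$EX_t^2=1,\qquad \max_{s\ne t}|EX_sX_t|\le q^{-1/2+o(1)},\qquad \log\log N\ll\log q\le\sqrt{\log N}.\tag{1.2}$$
Then $w\sim\sqrt{2\log N}$ by the Sudakov–Fernique inequality. Put $\kappa=\log N/\log q$.

*Theorem 3:* Assume (1.2) and fix $0<\delta<1/2$.

a) Some strategy with one quantum observation, of strength at most $\sqrt\kappa$, has $X_{\hat t}/\sqrt\kappa\to2$ in $L^1$.

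b) Every quantum strategy with $\tau\le q^{o(1)}$ has value at most $(2+o(1))\sqrt\kappa$. If $\tau\le q^{1/2-\delta}$, the value is $O_\delta(w/\sqrt{\log q})$ and $P[X_{\hat t}=X^*]\to0$.

c) Every classical strategy with $M\le q^{1/2-\delta}$ observations has value at most $\sqrt{2\log(M+1)}+o(1)$.

By b), the factor $\sqrt{\log q}$ in Theorem 2 is necessary. By c), classical search in this range is asymptotically no better than blind sampling.

Condition (1.2) holds for most stationary sequences of the form
$$X_t=\sqrt{2/q}\sum_{j\le q/2}(g_j\cos\omega_jt+g_j'\sin\omega_jt),$$
where $q$ is even and in the stated range. Indeed, for independent uniform frequencies $\omega_j$, Hoeffding's inequality bounds all correlations by $\sqrt{8\log N/q}$ with probability at least $1-2/N$.

If $\log q\sim\sqrt{\log N}$, then $\exp((\frac12-\delta)\sqrt{\log N})$ classical observations achieve at most half the value of one quantum observation. If $\log q\sim(\log\log N)^2$, one quantum observation finds a value near $2\sqrt{\log N}/\log\log N$, while $(\log N)^{O(1)}$ classical observations achieve only $O(\sqrt{\log\log N})$.

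The identity
$$e^{i\lambda x}=e^{-\lambda^2/2}\sum_j(i\lambda)^j\mathrm{He}_j(x)/j!$$
explains the constant 2. Deleting the factors $i^j$ turns the left side into $e^{\lambda x-\lambda^2}$, whose square tilts a standard Gaussian to have mean $2\lambda$. Under (1.2), terms of different degrees up to $\kappa$ are nearly orthogonal as functions of $t$, so a unitary can delete these factors. For a general covariance they need not be orthogonal. The main idea of the paper is to use instead an imaginary power of the averaged quantum state.

For arbitrary Gaussian vectors, Wüthrich, Schölkopf, and Krause [4] guarantee a fraction of roughly $\sqrt{\log M/\log N}$ of $w$ with $M$ classical observations. Unstructured quantum maximization gives a quadratic saving and no more [5], [6]. A linear function on a full cube or grid can be learned with one query [7], [2], whereas our strategies can query only the arbitrary set $\{z_t\}$. A cost-dependent phase followed by a fixed mixing unitary appears in [8], [9], and Hogg [8] uses phases $i^j$ on Fourier degree $j$. Fourier fishing [10] is a related one-query problem with a bounded gain in value.

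The closest earlier results are the exponential query separation of Yamakawa and Zhandry [11] and decoded quantum interferometry [12]. Both rely on a linear code with a decodable dual, and Theorem 3a) is in their spirit. Theorems 1 and 2 need no algebraic structure or decodability. Unlike [11] and [12], they do not give efficient circuits.

We leave open whether exact location ever admits such a saving. Our *conjecture* is that, for every Gaussian vector, the classical and quantum costs of locating the maximum with probability near one are polynomially related, up to powers of $\log N$.

## II. The Positive Half: One Observation

Fix a set $S$ of $m\ge2$ places and a strength $\lambda>0$. For $x\in\mathbb R^q$, define a unit vector in $\mathbb C^S$ by
$$\psi_x(t)=m^{-1/2}e^{i\lambda\langle z_t,x\rangle}.$$
One observation prepares $\psi_g$. We apply a unitary $U$ and measure, obtaining $t$ with probability $\pi_t(g)=|(U\psi_g)(t)|^2$.

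For $1\le\alpha\le q$, let $Z_\alpha$ be the diagonal matrix of the $\alpha$th coordinates of the $z_t$, $t\in S$. Define
$$V(U,\rho)=i\lambda\sum_\alpha\operatorname{tr}\big(U^*Z_\alpha U[Z_\alpha,\rho]\big).$$
Since $\partial_\alpha(\psi_x\psi_x^*)=i\lambda[Z_\alpha,\psi_x\psi_x^*]$,
$$\sum_t\langle z_t,\nabla\pi_t(x)\rangle=V(U,\psi_x\psi_x^*).\tag{2.1}$$
Gaussian integration by parts therefore gives
$$EX_{\hat t}=V(U,\rho_\lambda),\qquad \rho_\lambda=E\psi_g\psi_g^*=\Big(\frac1m e^{-\lambda^2|z_s-z_t|^2/2}\Big)_{s,t\in S}.\tag{2.2}$$
The matrix $\rho_\lambda$ is positive definite, and
$$\frac{d\rho_\lambda}{d\lambda}=-\lambda\sum_\alpha[Z_\alpha,[Z_\alpha,\rho_\lambda]].\tag{2.3}$$

For use in Section III, the next two lemmas allow a random shift. Let $y$ be any random vector independent of $g$, and put $\rho=E\psi_{g+y}\psi_{g+y}^*$. This is an average of unitary conjugates of $\rho_\lambda$, so it is positive definite. Its diagonal entries are $1/m$.

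Let $p_j$ be its eigenvalues and $e_j$ corresponding orthonormal eigenvectors. Define weights and a measure on $(0,\infty)$ by
$$A_{jk}=\sum_\alpha|e_j^*Z_\alpha e_k|^2,\qquad \nu=\sum_{p_j>p_k}A_{jk}(p_j-p_k)\,\delta_{\log(p_j/p_k)}.$$

*Lemma 1:* Suppose $V(\rho^{i\theta},\rho)\le v$ for all $\theta\ge0$. Then
$$\int\frac{bx}{b^2+x^2}\,\nu(dx)\le\frac v{2\lambda}\qquad\text{for all }b>0,\tag{2.4}$$
and
$$\int(e^x-1)\,\nu(dx)\le\frac q{\lambda^2}.\tag{2.5}$$

*Proof:* In the basis $(e_j)$,
$$V(\rho^{i\theta},\rho)=i\lambda\sum_{j,k}A_{jk}(p_j-p_k)(p_k/p_j)^{i\theta}=2\lambda\int\sin(\theta x)\,\nu(dx).$$
Averaging against $be^{-b\theta}d\theta$ proves (2.4).

For (2.5) we use the right logarithmic derivative bound of quantum estimation theory [13]. Write $\psi=\psi_{g+y}$ and
$$B=i\lambda[Z_\alpha,\rho]=E[g_\alpha\psi\psi^*],\qquad I_\alpha=\operatorname{tr}(B\rho^{-1}B).$$
By Cauchy–Schwarz,
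$$I_\alpha=E[g_\alpha\psi^*\rho^{-1}B\psi]\le\big(E|B\rho^{-1}\psi|^2\big)^{1/2}=I_\alpha^{1/2}.$$
Hence
$$q\ge\sum_\alpha I_\alpha=\lambda^2\sum_{j,k}A_{jk}(p_j-p_k)^2/p_k.$$
Keeping the terms with $p_j>p_k$ proves (2.5). $\square$

*Lemma 2:* Assume the hypothesis of Lemma 1, and let the points $z_t$, $t\in S$, be $\epsilon$-separated. Suppose some orthogonal projection $\Pi$ of rank at most $\sqrt m$ satisfies $\operatorname{tr}\rho(I-\Pi)\le1/100$. Then, for every $L\ge1$,
$$\frac{\epsilon^2}9\le\frac{5v\log(eL)}{\lambda}+\frac{2q}{\lambda^2(e^L-1)}.\tag{2.6}$$

*Proof:* Let $R=\rho^{1/2}$. We evaluate the Wigner–Yanase quantity [14]
$$J=\sum_\alpha\|[Z_\alpha,R]\|_F^2$$
in two bases. In the basis of places,
$$J=\sum_{s,t}|z_s-z_t|^2|R_{st}|^2\ge\epsilon^2\Big(1-\sum_tR_{tt}^2\Big).$$
Cauchy–Schwarz gives $|(R\Pi)_{tt}|^2\le\rho_{tt}\Pi_{tt}=\Pi_{tt}/m$. Also $\|R(I-\Pi)\|_F\le1/10$. Thus
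$$\sum_tR_{tt}^2\le(m^{-1/4}+1/10)^2<8/9,$$
and $J\ge\epsilon^2/9$.

In the eigenbasis,
$$J=\sum_{j,k}A_{jk}(\sqrt{p_j}-\sqrt{p_k})^2=2\int\tanh(x/4)\,\nu(dx).$$
For $0<x\le L$,
$$\tanh(x/4)\le\min(x,1)\le\frac52\sum_b\frac{bx}{b^2+x^2},$$
where $b$ ranges over $1,2,4,\dots,2^{\lceil\log_2L\rceil}$. There are at most $2\log(eL)$ such $b$. Apply (2.4) on $(0,L]$ and (2.5) on $(L,\infty)$. $\square$

*Proof of Theorem 1:* We show that if every choice of $\lambda$ and $\theta$ had small value, the entropy of $\rho_\lambda$ would grow too slowly to be consistent with Lemma 2.

Let $S$ index the separated points. Let $\xi>0$ solve
$$\xi\log(3+q/\xi)=h/1600,$$
and put $L=\log(3+q/\xi)$. Then
$$L\le\ell+\log(1600L)\le\ell+\log1600+L/2,$$
so $L\le17\ell$. Set
$$v^2=\frac{\epsilon^2h}{2\cdot10^5L\log(eL)},\qquad\lambda_0=\xi/v\le\sqrt h/\epsilon.$$
Suppose that $V(\rho_\lambda^{i\theta},\rho_\lambda)\le v$ for all $0<\lambda\le\lambda_0$ and $\theta\ge0$.

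Let $H(\lambda)=-\operatorname{tr}\rho_\lambda\log\rho_\lambda$, so that $H(0+)=0$. Let $\nu_\lambda$ be the measure associated with $\rho_\lambda$. Equation (2.3) yields a de Bruijn identity (compare [15]):
$$H'(\lambda)=\lambda\sum_{j,k}A_{jk}(p_j-p_k)\log(p_j/p_k)=2\lambda\int x\,\nu_\lambda(dx).$$
Put $L_\lambda=\log(3+q/(\lambda v))$. By (2.4) with $b=L_\lambda$, the integral over $(0,L_\lambda]$ is at most $L_\lambda v/\lambda$. Since $x/(e^x-1)$ decreases, (2.5) gives the same bound for the rest. Hence $H'(\lambda)\le4vL_\lambda$.

As $L_\lambda\le L+\log(\lambda_0/\lambda)$, integration gives
$$H(\lambda_0)\le4\xi(L+1)\le h/200.$$
Let $\Pi$ be the spectral projection of $\rho_{\lambda_0}$ for eigenvalues at least $m^{-1/2}$. Its rank is at most $\sqrt m$, and
$$\operatorname{tr}\rho_{\lambda_0}(I-\Pi)\le2H(\lambda_0)/h\le1/100.$$
Lemma 2 now gives
$$\frac{\epsilon^2}9\le\frac{7v\log(eL)}{\lambda_0}=\frac{11200\,v^2L\log(eL)}h<\frac{\epsilon^2}9,$$
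a contradiction. By (2.2), this proves (1.1).

For the last assertion, put $T=\{z_t\}$, $N_0=1$, and $N_n=2^{2^n}$ for $n\ge1$. Let $\epsilon_n$ be the least radius at which $N_n$ balls centered in $T$ cover $T$. Dudley's bound [16, ch. 2] states that
$$w\le C\sum_n2^{n/2}\epsilon_n.$$
If $\epsilon_n>0$, greedy selection gives $N_n+1$ points that are $\epsilon_n$-separated. By (1.1), one observation then achieves value at least $c2^{n/2}\epsilon_n/\log q$.

By a volume comparison, the part of $T$ in any ball is covered by $5^q$ balls of half the radius centered in $T$. Therefore $\epsilon_{n+1}\le\epsilon_n/2$ when $2^n\ge3q$. Dudley's sum is thus at most $C\log q$ times its largest term. $\square$

The sharp constant under (1.2) comes from a different unitary.

*Lemma 3:* Under (1.2), one observation of strength at most $\sqrt\kappa$ achieves value at least $(2-o(1))\sqrt\kappa$.

*Proof:* Let $S$ contain all places. Let $\mathcal P_j$ consist of the vectors $(f(z_t))_t$, where $f$ is a real polynomial of degree at most $j$. Then $\dim\mathcal P_j\le(q+1)^j$. Let $\Gamma$ act as multiplication by $j$ on $\mathcal P_j\ominus\mathcal P_{j-1}$, with $\mathcal P_{-1}=\{0\}$.

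Each $Z_\alpha$ is symmetric and maps $\mathcal P_j$ into $\mathcal P_{j+1}$, so it is block tridiagonal. For $U=e^{-i\pi\Gamma/2}$ it follows that
$$U^*Z_\alpha U=i[\Gamma,Z_\alpha]+Z_\alpha^0,$$
where $Z_\alpha^0$ is the block diagonal part. This part contributes nothing to (2.2), because it is symmetric and $[Z_\alpha,\rho_\lambda]$ is antisymmetric. By (2.3), the value equals $d'(\lambda)$, where $d(\lambda)=\operatorname{tr}\Gamma\rho_\lambda$.

Since $|z_t|=1$,
$$\rho_\lambda=\sum_{l\ge0}e^{-\lambda^2}\frac{\lambda^{2l}}{l!}R_l,\qquad R_l=\big(\langle z_s,z_t\rangle^l/N\big)_{s,t}.$$
Each $R_l$ is positive semidefinite, with trace one and range in $\mathcal P_l$. Hence $d(\lambda)\le\lambda^2$.

Let $\Pi_j$ project onto $\mathcal P_j$, and let $\mu$ be the largest absolute correlation. Then
$$\operatorname{tr}\Pi_jR_l\le\|\Pi_j\|_F\|R_l\|_F\le\big((q+1)^j(N^{-1}+\mu^{2l})\big)^{1/2}.$$
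Fix $0<\eta<1/2$. This bound tends to zero uniformly for $j\le(1-2\eta)\kappa$ and $l\ge(1-\eta)\kappa$. A Poisson variable of mean $\kappa\to\infty$ lies in the latter range with probability tending to one. As $\eta$ is arbitrary, $d(\sqrt\kappa)=(1-o(1))\kappa$.

The mean value theorem on $[(1-\eta)\sqrt\kappa,\sqrt\kappa]$ now gives a $\lambda$ with $d'(\lambda)\ge(2-\eta-o(1))\sqrt\kappa$. Let $\eta$ tend to zero slowly. $\square$

## III. The Positive Half: Sequential Observations

To prove Theorem 2 we descend a tree of separated sets, using one observation at each node. The first lemma shows that a step still works after conditioning on earlier outcomes. We identify each place $t$ with $z_t$ and write $B(t,a)$ for a closed ball in $T$.

*Lemma 4:* Let $S$ be $\epsilon$-separated with diameter at most $4\epsilon$. Put
$$d=\frac{\log|S|}{2\log(q+1)},\qquad\lambda=\frac{\sqrt d}{16\epsilon},$$
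and assume $d\ge10$. Let $y$ have density at most $e^{d/4}$ with respect to standard Gaussian measure. Then some procedure with one observation of strength $\lambda$ has smooth output probabilities $\pi_t(x)$, $t\in S$, satisfying
$$E\sum_t\langle z_t,\nabla\pi_t(y)\rangle\ge\frac{c_1\lambda\epsilon^2}{\log\log q},\qquad \sum_t|\nabla\pi_t(x)|\le8\lambda\epsilon\quad\text{for all }x,\tag{3.1}$$
where $c_1>0$ is absolute.

*Proof:* Translating $S$ changes only a global phase, and $\sum_t\nabla\pi_t=0$. We may therefore assume $|z_t|\le4\epsilon$.

On input $x$, the procedure prepares $\psi_x$. It draws its own standard Gaussian vector $g'$ and converts $\psi_x$ to $\psi_{x+g'}$, which takes no observation. It then applies $U=\rho^{i\theta}$ and measures, where $\rho=E\psi_{y+g'}\psi_{y+g'}^*$.

By (2.1), the first expression in (3.1) equals $V(\rho^{i\theta},\rho)$. Cauchy–Schwarz bounds the second by $2(\sum_\alpha|\partial_\alpha\psi|^2)^{1/2}\le8\lambda\epsilon$.

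The density bound implies $\rho\preceq e^{d/4}\rho_{\sqrt2\lambda}$. Expand
$$(\rho_{\sqrt2\lambda})_{st}=\frac1{|S|}\sum_{l\ge0}e^{-\lambda^2(|z_s|^2+|z_t|^2)}\frac{(2\lambda^2\langle z_s,z_t\rangle)^l}{l!}.$$
The $l$th matrix in this sum is positive semidefinite and has rank at most $q^l$. Let $\Pi$ project onto the sum of the ranges for $l\le d$. Its rank is at most $(q+1)^d=\sqrt{|S|}$.

The remaining matrices have total trace at most
$$P[\mathrm{Poisson}(32\lambda^2\epsilon^2)>d]\le e^{64\lambda^2\epsilon^2-d}=e^{-3d/4}.$$
Thus $\operatorname{tr}\rho(I-\Pi)\le e^{-d/2}<1/100$.

Apply Lemma 2 with $L=\log(1+1000q)$ and $v=\sup_\theta V(\rho^{i\theta},\rho)$. The last term in (2.6) is less than $\epsilon^2/18$. Hence $v\ge\lambda\epsilon^2/(90\log(eL))$, and a suitable $\theta$ gives (3.1). $\square$

Let $r\ge4$ and $\sigma$ be the least integers with
$$r\ge16(\log\log q)/c_1,\qquad2^\sigma\ge400r\log(q+1).$$
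Both are $O(\log\log q)$.

For $S\subset T$ with at least two points, write $h(S)=\log|S|$ and let $\epsilon(S)$ be its minimum distance. Call $S$ *admissible at level $n$* if
$$\operatorname{diam}S\le4\epsilon(S),\qquad \frac{2^n}{6r}\le h(S)\le2^{n+1}\le\log_2N.\tag{3.2}$$

For a residue $j$ modulo $\sigma$ and a nonempty $A\subset T$, define an *$(n,j)$-tree in $A$* recursively. It is one of the following.

1. A single leaf, labeled by a point of $A$. Its size is zero.
2. A root carrying a set $S$ admissible at some level $n'\ge n$ with $n'\equiv j$, together with an $(n'+1,j)$-tree in $A\cap B(t,\epsilon(S)/r)$ for each $t\in S$. Its size is $\epsilon(S)\sqrt{h(S)}$ plus the least size of these subtrees.

Let $G_n^j(A)$ be the largest size of such a tree, and set $G_n^j(\emptyset)=0$.

*Lemma 5:* $w\le Cr\big(\sigma\max_jG_0^j(T)+D\big)$.

*Proof:* We use Talagrand's partition theorem [16, Theorem 2.3.16], combined with the generic chaining bound $w\le C\gamma_2(T)$, in the following form.

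Let $F_0\ge F_1\ge\cdots$ be nonnegative functions on subsets of $T$, each increasing under inclusion. Suppose that
$$F_n\Big(\bigcup_lH_l\Big)\ge\tfrac12a2^{n/2}+\min_lF_{n+1}(H_l)\tag{3.3}$$
whenever $n\ge0$, $a>0$, the points $t_1,\dots,t_{N_{n+1}}$ of $T$ are $a$-separated and lie in a ball of radius $ar$, and $\emptyset\ne H_l\subset B(t_l,a/r)$. Then $w\le Cr(F_0(T)+D)$.

Take $F_n=\sum_jG_n^j$. Only (3.3) needs checking. Let $j\equiv n$, and order the $H_l$ so that $G^j_{n+1}(H_l)$ decreases. Keep the first $M_0=N_{n+1}/2$ centers.

Let $M_k$ be the largest size of a $2^ka$-separated subset of these centers. Since $M_k=1$ when $2^k>2r$, telescoping shows that some $k$ with $2^k\le2r$ satisfies
$$\log(M_k/M_{k+1})\ge2^{-k-1}\log M_0\ge2^{n-k-1}\log2.$$
The kept centers are covered by $M_{k+1}$ balls of radius $2^{k+1}a$. One ball therefore contains a $2^ka$-separated set $S$ of at least $M_k/M_{k+1}$ centers. This set is admissible at level $n$, and $\epsilon(S)\sqrt{h(S)}\ge a2^{n/2}/2$. Consequently,
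$$G_n^j\Big(\bigcup_lH_l\Big)\ge\tfrac12a2^{n/2}+G_{n+1}^j(H_{M_0}).$$
For every other residue, the same inequality without the first term on the right holds by monotonicity. Adding these inequalities proves (3.3). $\square$

*Proof of Theorem 2:* Choose a tree of size $G=\max_jG_0^j(T)$. At an internal node $o$, write $S_o,h_o,\epsilon_o$ for its data, and define $d_o,\lambda_o$ as in Lemma 4. If $o$ has level $n$, then (3.2) gives
$$\sum_{o'\text{ above }o}\log(2|S_{o'}|)\le2^{n-\sigma+3}\le48r2^{-\sigma}h_o\le d_o/4.\tag{3.4}$$
In particular, $h_o$ grows by a factor of at least eight at each step down a branch.

Call $o$ *active* if $d_o\ge10$ and $\epsilon_o\ge D/\sqrt{\log N}$. By the geometric growth, the inactive nodes of any branch contribute at most $CD\sqrt{\log q}$ to $\sum_o\epsilon_o\sqrt{h_o}$.

Define the strategy from the root down. At an inactive node, choose a child uniformly. At an active node, toss a fair coin. On heads choose uniformly. On tails use Lemma 4, with $y$ distributed as $g$ conditioned on reaching $o$. At a leaf, output its label.

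The uniform choices and (3.4) ensure that $P[o\text{ is reached}]\ge e^{-d_o/4}$. Thus the density hypothesis of Lemma 4 holds.

The levels used lie in one residue class modulo $\sigma$, and $\sigma\ge\log_2\log q$. By (3.2), there are at most $1+\log\log N/\log\log q$ of them. The strength at level $n$ is at most $2^{(n+1)/2}\sqrt{\log N}/D$, so $\tau\le C(\log N)/D$.

Let $P_o(g)$ be the probability of reaching $o$ given $g$, and let $\pi_{o,t}(g)$ be the probability of then choosing child $t$. Let $\bar z_{o,t}(g)$ be the conditional mean of the final label after that choice. Integration by parts and the product rule give
$$EX_{\hat t}=\sum_oE\Big[P_o(g)\sum_{t\in S_o}\langle\bar z_{o,t}(g),\nabla\pi_{o,t}(g)\rangle\Big].$$
Inactive nodes contribute zero. By construction, $|\bar z_{o,t}(g)-z_t|\le\epsilon_o/r$. By (3.1), an active node therefore contributes at least
$$\frac12P[o\text{ is reached}]\,\lambda_o\epsilon_o^2\Big(\frac{c_1}{\log\log q}-\frac8r\Big)\ge P[o\text{ is reached}]\,\frac{c\,\epsilon_o\sqrt{h_o}}{\sqrt{\log q}\,\log\log q}.$$
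Summing over the nodes,
$$EX_{\hat t}\ge\frac{c\,(G-CD\sqrt{\log q})}{\sqrt{\log q}\,\log\log q}.$$

Theorem 1, applied to the two-coordinate vector given by a pair at distance $D$, supplies another permitted strategy with value at least $cD$. If $v$ is the larger of the two values, then $D\le Cv$ and $G\le Cv\sqrt{\log q}\,\log\log q$. Lemma 5 completes the proof. $\square$

## IV. The Negative Half

The quantum bound tracks the Hermite degree of the state in each variable $X_t$. A state of degree $k$ has little mass where $X_t$ is well above $2\sqrt k$, and only a few variables can reach a high degree. This bookkeeping is a Gaussian counterpart of Zhandry's recording of queries [17]. The geometric weights follow the multiplicative adversary method [18].

*Lemma 6:* Let $EX_t^2=1$ for all $t$. Suppose that for each $s$ there are at most $b$ places $t$, including $s$, with $|EX_sX_t|>\mu$, where $\mu<1$. Let $k\ge1$ be an integer. If a quantum strategy has total strength $\tau$ with
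$$\tau\mu\sqrt k\,N^{1/(2k)}\le1,\tag{4.1}$$
then
$$E\big(X_{\hat t}-2\sqrt{k+1}\big)^+\le C\sqrt{\log(bk(2+\tau))}.\tag{4.2}$$

*Proof:* Condition on any private randomness and defer all measurements. Regard the state as a function of $g$, and write $\|\cdot\|$ for its Gaussian $L^2$ norm. Let $\Pi_s$ project onto place $s$.

Spread the observations over a time interval $[0,\tau]$. Between the fixed unitaries,
$$\dot\Psi=iH\Psi,\qquad H=\sum_sX_s\Pi_s\otimes G,\qquad\|G\|\le1.$$
For each $g$ the state is a unit vector and its time derivative has norm at most $|g|$. This justifies the differentiations below.

Let $\mathsf h_n$ be the orthonormal Hermite polynomials. Let $Q_{t,n}$ project onto functions of the form $\mathsf h_n(X_t)\varphi(g-X_tz_t)$. These projections commute with the fixed unitaries, with $\Pi_s$ and $G$, and with multiplication by $X_s-\langle z_s,z_t\rangle X_t$. Recall that
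$$x\mathsf h_n(x)=\sqrt{n+1}\,\mathsf h_{n+1}(x)+\sqrt n\,\mathsf h_{n-1}(x).\tag{4.3}$$

We first bound the total weight of high degrees. Put
$$K=N^{1/k},\qquad f(n)=K^{\min(n,k)-k},\qquad F_t=\sum_nf(n)Q_{t,n}.$$
Then $[F_t,X_s]=\langle z_s,z_t\rangle[F_t,X_t]$. By (4.3), for any $\varphi$,
$$|\langle\varphi,[F_t,X_t]G\varphi\rangle|\le2\sqrt k\sum_{n<k}f(n+1)\|Q_{t,n}\varphi\|\,\|Q_{t,n+1}\varphi\|.$$
Since $f\le1$, this is at most $2\sqrt k\|\varphi\|^2$. Since $f(n+1)=\sqrt{Kf(n)f(n+1)}$ for $n<k$, it is also at most $2\sqrt{kK}\langle\varphi,F_t\varphi\rangle$.

Take $\varphi=\Pi_s\Psi$. Use the first bound when $|\langle z_s,z_t\rangle|>\mu$, and the second otherwise. The function $\Phi=\sum_t\langle\Psi,F_t\Psi\rangle$ then satisfies
$$\dot\Phi\le2\mu\sqrt{kK}\,\Phi+2b\sqrt k,\qquad\Phi(0)=NK^{-k}=1.$$
By (4.1) and Grönwall's inequality, at all times
$$\sum_t\|Q_{t,\ge k}\Psi\|^2\le e^2(1+2b\tau\sqrt k).\tag{4.4}$$

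Next we bound the tail of a low-degree state. Put $d=k+1$ and $u=2\sqrt d+y$, where $y\ge0$. Let $B_t$ be the indicator of $\{X_t\ge u\}$. If $\varphi=Q_{t,\le d}\varphi$, then (4.3) gives
$$\|X_t^j\varphi\|^2\le(4d+4j)^j\|\varphi\|^2.$$
Markov's inequality with $j=\lfloor(u^2-4d)/8\rfloor$ yields
$$\|B_t\varphi\|^2\le2\exp\Big(-\frac{(u^2-4d)^2}{16u^2}\Big)\|\varphi\|^2\le\beta^2\|\varphi\|^2,\qquad\beta^2=2e^{-y^2/16}.\tag{4.5}$$

Finally, let $P_t=Q_{t,>k}$. The vector $P_t\Psi$ is initially zero and satisfies
$$P_t\dot\Psi=iHP_t\Psi+i[P_t,H]\Psi.$$
The last term has degree at most $k+1$ in $X_t$ and norm at most $\sqrt{k+1}\,\|Q_{t,\ge k}\Psi\|$. The evolution is unitary for each $g$, so it commutes with $B_t$. Duhamel's formula and (4.5) give
$$\|B_tP_t\Psi_\tau\|\le\beta\sqrt{k+1}\int_0^\tau\|Q_{t,\ge k}\Psi_x\|\,dx.$$
Square, sum over $t$, and apply Cauchy–Schwarz and (4.4). Using (4.5) also for the low degrees, we obtain
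$$\begin{aligned}P[X_{\hat t}\ge u]&=\sum_t\|B_t\Pi_t\Psi_\tau\|^2\\&\le2\sum_t\|B_t(I-P_t)\Pi_t\Psi_\tau\|^2+2\sum_t\|B_tP_t\Psi_\tau\|^2\\&\le2\beta^2\big(1+e^2(k+1)\tau^2(1+2b\tau\sqrt k)\big).\end{aligned}$$
Integrating the smaller of this bound and one over $y\ge0$ proves (4.2). $\square$

For Hajek's covariance $a^{|s-t|}$, with $a$ fixed and $\tau\ge1$, take $k=1$, $\mu=1/(\tau\sqrt N)$, and $b=O(\log(N\tau))$. The value is then $O(\sqrt{\log\tau+\log\log N})$. For that full-rank sequence, reaching a fixed fraction of the maximum still requires total strength at least a power of $N$.

*Lemma 7:* Suppose that $EX_t^2=1$ and $|EX_sX_t|\le\mu$ for $s\ne t$. A classical strategy with $M\le1/(2\mu)$ observations has value at most
$$\sqrt{2\log(M+1)}+\sqrt{2\mu\log N}.$$

*Proof:* We may assume that the strategy is deterministic and never repeats a place. The Gram matrix of the observed vectors is at least $I/2$. Hence, at any stage, the projection of an unobserved $z_t$ onto their span has squared length at most $2M\mu^2\le\mu$.

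Orthonormalize the observed vectors in order, obtaining $e_1,\dots,e_M$. Each $e_j$ is determined by the earlier observations, so the variables $\xi_j=\langle e_j,g\rangle$ are independent standard Gaussians.

Let $Y_t$ be the sum of $\langle z_t,e_j\rangle\xi_j$ over those $j$ for which $t$ is not among the first $j$ places observed. Its coefficients are predictable, and their squares sum to at most $\mu$. Thus $Ee^{xY_t}\le e^{\mu x^2/2}$, which gives $E\max_tY_t\le\sqrt{2\mu\log N}$.

Given all observations, the conditional mean of $X_t$ is $Y_t$ if $t$ was not observed. If $t$ was observed at step $j$, it is at most $Y_t+\xi_j^+$. Since $E\max_j\xi_j^+\le\sqrt{2\log(M+1)}$, the lemma follows. $\square$

*Proof of Theorem 3:* Under (1.2) we have $\mu\le q^{-1/2+o(1)}$, $\log N=q^{o(1)}$, and $\log q\le\kappa$. Part c) follows from Lemma 7.

Suppose $\tau\le q^{o(1)}$. For fixed $\eta>0$, take $b=1$ and $k=\lceil(1+\eta)\kappa\rceil$. Then $N^{1/(2k)}\le q^{1/(2+2\eta)}$, so (4.1) holds for large $N$. The right side of (4.2) is $o(\sqrt\kappa)$. As $\eta$ is arbitrary,
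$$E\big(X_{\hat t}/\sqrt\kappa-2\big)^+\to0.$$
This proves the first assertion of b). Together with Lemma 3, it also proves a).

If $\tau\le q^{1/2-\delta}$, take $k=\lceil\kappa/\delta\rceil$. Then $N^{1/(2k)}\le q^{\delta/2}$, and (4.1) again holds for large $N$. Lemma 6 gives
$$EX_{\hat t}^+=O_\delta(\sqrt\kappa)=O_\delta(w/\sqrt{\log q}).$$
By Markov's inequality, $P[X_{\hat t}\ge w/2]\to0$. By Gaussian concentration, $P[X^*\ge w/2]\to1$. Hence $P[X_{\hat t}=X^*]\to0$. $\square$
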